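# Monotone Operators from φ-Strong Quasimonotonicity. Existence, Moduli and Applications

Claude

*Autonomous unpublished manuscript*

Let $K$ be a bounded closed convex subset of a Banach space, not contained in a line. Suppose that $K$ carries a φ-strongly quasimonotone operator which has nonempty values and is not contained in the normal cone operator of $K$. Here $\varphi(x,y)=\psi(\|x-y\|)$, with $\psi$ nondecreasing and vanishing only at $0$. We prove that $K$ then carries uniformly bounded *monotone* operators which have, scale by scale, the same modulus up to constants. No continuity or boundedness of the given operator is required, and no separability or reflexivity of the space. For quadratic $\psi$ we obtain a single strongly monotone operator. For general $\psi$ we obtain a single uniformly monotone operator, at the cost of a squared logarithm in the modulus. The proof shows that an obstruction to the existence of monotone operators would itself produce a local integrating factor for the given operator. As applications, we determine the admissible power moduli on the unit balls of the spaces $L^p$, and we show that in weakly sequentially complete spaces, such as $L^1$, the set $K$ is automatically weakly compact. The corresponding variational inequality is then solvable if the operator is upper sign-continuous with convex weak-* compact values.

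Keywords: φ-quasimonotonicity, strong monotonicity, uniform monotonicity, integrating factors, reversible Markov chains, Stampacchia variational inequalities.

2020 Mathematics Subject Classification: 47H05, 47J20, 49J40, 46B20

## 1. Introduction

Let $X$ be a real Banach space and $K\subset X$ a convex set. By a *modulus* we mean a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. An operator $T:K\rightrightarrows X^*$ is *$\psi$-strongly quasimonotone* if, for all $x,y\in K$, $x^*\in T(x)$ and $y^*\in T(y)$,

$$\langle x^*,y-x\rangle>0\implies\langle y^*,y-x\rangle\geq\psi(\|x-y\|).\tag{1}$$

This is the φ-strong quasimonotonicity of Ait Mansour, Elakri and Laghdir [1, Definition 3.6], with $\varphi(x,y)=\psi(\|x-y\|)$. It weakens *$\psi$-strong monotonicity*,

$$\langle x^*-y^*,x-y\rangle\geq\psi(\|x-y\|).\tag{2}$$

We say *strongly* (quasi)monotone when $\psi(s)=\alpha s^2$ with $\alpha>0$, and *uniformly* (quasi)monotone when the modulus is unspecified. The strongly pseudomonotone maps of Karamardian and Schaible [11] are strongly quasimonotone.

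The theory in [1] is set in arbitrary normed spaces. A condition such as (2), however, restricts the geometry of the domain. For instance, a bounded linear strongly monotone operator exists only on spaces isomorphic to a Hilbert space, see [8]. This raises a question about the scope of the generalization: does (1) reach any constraint set, or any space, which is out of reach of (2)?

The analogous question for functions has been studied from several sides. Uniformly convex functions are tied to uniformly convex renormings [5]. Nam and Sharkansky [14] relate strong quasiconvexity of a norm to its modulus of convexity. The closest result to ours is due to Grelier and Raja [9, Lemma 4.1]: at a fixed scale, a uniformly quasiconvex function which is bounded below becomes uniformly convex after composition with an exponential. The relation between strong quasiconvexity of a function and its derivatives is treated in [1, Theorem 3.20] and more recently in [10, 13]. All these arguments use the values of a function. An operator satisfying (1) need not have a potential or level sets, and (1) is not preserved by sums or averages. We know of no earlier result which passes from (1) to (2).

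We work under the following assumptions:

($\mathbb H_0$) $K$ is bounded, closed and convex, and is not contained in a line;

($\mathbb H_1$) $T:K\rightrightarrows X^*$ has nonempty values and is $\psi$-strongly quasimonotone;

($\mathbb H_2$) $\langle x_0^*,y-x_0\rangle>0$ for some $x_0,y\in K$ and $x_0^*\in T(x_0)$.

Assumption ($\mathbb H_2$) only says that (1) is not vacuous, as it is for $T=0$.

Our main result, Theorem 6.1, provides under these assumptions a constant $c>0$ and, for every $\varepsilon>0$, a monotone map $S_\varepsilon$ from $K$ into the unit ball of $X^*$ such that

$$\|x-y\|\geq\varepsilon\implies\langle S_\varepsilon(x)-S_\varepsilon(y),x-y\rangle\geq c\,\psi(c\varepsilon).\tag{3}$$

For sets satisfying ($\mathbb H_0$), the question above therefore has a negative answer, both for the strong and for the uniform notions (Theorem 6.3). The result concerns the domain: we do not claim that $S_\varepsilon$ and $T$ define the same variational inequality.

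The proof is by contradiction and follows this scheme.

**(A)** If (3) cannot be achieved, a minimax argument produces finite symmetric networks in $K$ whose edges nearly balance at the vertices (Section 4).

**(B)** These networks force $T$ to have a cycle. Indeed, in the absence of a suitable cycle one can construct a level surface, whose normals form a monotone map (Proposition 5.1).

**(C)** We place a small copy of a network at a point $z$ and measure the quadratic size $\rho(z)$ of the operator along its edges. An area inequality shows that, in the limit, $\rho^{-1/2}$ is an *integrating factor*, that is, a positive multiplier which makes the operator monotone. The cycle bounds this factor independently of the dimension (Proposition 5.3).

**(D)** Testing the resulting monotone map on the sum of two copies of one network gives a contradiction.

The duality in (A) is of the same kind as that between expansive motions and stresses in rigidity theory [6]. Networks are reversible Markov chains, whose use in Banach space geometry goes back to Ball [4]. The area inequality in (C) adapts a computation of Deroin, Kleptsyn, Navas and Parwani [7] for symmetric random walks on homeomorphisms of the line.

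Section 7 contains the applications to variational inequalities and to bifunctions.

## 2. Preliminaries

We write $B_X$ and $B_{X^*}$ for the closed unit balls, $d(x,V)$ for the distance from $x$ to $V$, and $a_\pm=\max\{\pm a,0\}$. For a single-valued map $S$ with values in $X^*$, put

$$g_S(x,y)=\langle S(x)-S(y),x-y\rangle .$$

Thus $S$ is monotone if and only if $g_S\geq0$. Two identities follow by expansion. If $x_0,\dots,x_k$ divide the segment $[x,y]$ into $k$ equal parts, then

$$g_S(x,y)=k\sum_{i=1}^k g_S(x_{i-1},x_i).\tag{4}$$

If $z=\sum_i\alpha_iz_i$ is a convex combination, then

$$\sum_i\alpha_i\,g_S(z_i,z)=\sum_{i<j}\alpha_i\alpha_j\,g_S(z_i,z_j).\tag{5}$$

We recall three known results. The last two are needed only in Section 7.

**Theorem 2.1.** (A case of [12]) *A set-valued map with nonempty values and closed graph, from a metric space into a compact metrizable space, has a Borel selection.*

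**Theorem 2.2.** ([15]) *Every bounded sequence in a Banach space has a subsequence which is either weakly Cauchy or equivalent to the unit vector basis of $\ell_1$.*

An operator $T$ is *upper sign-continuous* if, for all $x,y\in K$, the inequalities $\inf_{z^*\in T(z)}\langle z^*,y-x\rangle\geq0$ for all $z\in\,]x,y[$ imply $\sup_{x^*\in T(x)}\langle x^*,y-x\rangle\geq0$. It is *quasimonotone* if (1) holds with $0$ in place of $\psi$.

**Theorem 2.3.** ([3]) *Let $K$ be nonempty, convex and weakly compact. Let $T:K\rightrightarrows X^*$ be quasimonotone and upper sign-continuous, with nonempty convex weak-\* compact values. Then there are $x\in K$ and $x^*\in T(x)$ such that*

$$VI(T,K):\qquad\langle x^*,y-x\rangle\geq0\quad\forall y\in K .$$

The next lemma is the area inequality announced in (C).

**Lemma 2.4.** *Let $\eta>0$ and let $P,Q:[0,1+\eta]\to[-\eta,\eta]$ be Borel functions. Assume that no pair $(s,s')$ satisfies both $s-s'<P(s)$ and $s'-s<Q(s')$. For $\gamma\in\{0,1\}$ put*

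$$A_P(\gamma)=\int_0^\eta\big(P(\gamma+u)-u\big)_+\,du,$$

*and define $A_Q$ likewise. Then*

$$\int_0^1(P+Q)\,ds+A_P(1)+A_Q(1)\leq A_P(0)+A_Q(0).$$

*Proof.* The set $\Sigma=\{(s,s'):0\leq\min\{s,s'\}\leq1,\ |s-s'|\leq\eta\}$ has area $2\eta$. We compute the area of $G_P=\{(s,s')\in\Sigma:s-s'<P(s)\}$.

The part of $G_P$ where $s\leq s'$ has area $\int_0^1(\eta-P_-)\,ds$. The remaining part is $H\cap\{0\leq s'\leq1\}$, where

$$H=\{(s,s'):0\leq s\leq1+\eta,\ s-P(s)<s'<s\}.$$

On $H$ we have $\mathbf 1_{\{0\leq s'\leq1\}}=\mathbf 1_{\{s\leq1\}}-\mathbf 1_{\{s'<0\}}+\mathbf 1_{\{s'\leq1<s\}}$. The integrals over $H$ of the last three indicators are $\int_0^1P_+\,ds$, $A_P(0)$ and $A_P(1)$. Hence

$$|G_P|=\eta+\int_0^1P\,ds-A_P(0)+A_P(1).$$

The same formula holds for $Q$. By assumption, $G_P$ is disjoint from the reflection of $G_Q$ in the diagonal. Therefore $|G_P|+|G_Q|\leq2\eta$. □

## 3. A normal form for φ-strongly quasimonotone operators

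The existence of $c$ and of maps satisfying (3) is not affected by translating or dilating $K$, or by replacing $\psi$ with $a\psi(b\,\cdot)$ for constants $a,b>0$. We use this freedom to normalize the data.

**Proposition 3.1.** *Assume $(\mathbb H_i)$, $i\in\{0,1,2\}$. After changes of the above kind, the following holds. We have $K\subset B_X$, and there are a vector $e$ with $\pm e\in K$, a number $M\geq1$ and an operator $F:K\rightrightarrows MB_{X^*}$ with nonempty values and norm × weak-\* closed graph, such that for all $x,y\in K$, $x^*\in F(x)$ and $y^*\in F(y)$,*

$$\langle x^*,e\rangle=1,\qquad\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}\leq-\psi(\|x-y\|).\tag{6}$$

*Proof.* Choose a selection $\tau$ of $T$. The set $W=\{y\in K:\langle x_0^*,y-x_0\rangle>0\}$ is nonempty and open in $K$. By Baire's theorem there are a nonempty relatively open set $W'\subset W$ and $M_0>0$ such that

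$$G=\{y\in W':\|\tau(y)\|\leq M_0\}$$

is dense in $W'$. Take $y_1\in W'$ and then $y_0\in W'\cap\,]x_0,y_1[$. We translate and dilate so that $y_0=0$ and $K\subset B_X$. For small $\sigma>0$, the vector $e=-\sigma x_0$ satisfies $\pm e\in K$.

For $y\in G$, (1) gives

$$\langle\tau(y),e\rangle\geq\sigma\big(\psi(\|y-x_0\|)-M_0\|y\|\big).$$

Choose $r_0\in\,]0,1]$ and $\kappa>0$ such that every $y\in K$ with $\|y\|<2r_0$ lies in $W'$ and makes the right-hand side at least $\kappa$. For $x\in r_0K$, let $F_0(x)$ consist of those $x^*$ for which $(x,x^*)$ belongs to the norm × weak-* closure of

$$\Big\{\Big(y,\frac{\tau(y)}{\langle\tau(y),e\rangle}\Big):y\in G,\ \|y\|<2r_0\Big\}.$$

These functionals have norm at most $M=M_0/\kappa$ and take the value $1$ at $e$. The values of $F_0$ are nonempty by weak-* compactness. The duality pairing is jointly continuous on $X\times MB_{X^*}$, so $F_0$ satisfies (1) with the modulus $\psi_1(s)=\psi(s/2)/M_0$.

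It remains to obtain the symmetric inequality. Put $r_1=r_0\|e\|/2$. Let $x\neq y$ in $r_1K$, and let $\ell=\|x-y\|$ and $\beta=\psi_1(\ell/4)/2$. Applying (1) for $F_0$ to the points $0$ and $\ell e/(4\|e\|)$ gives $\beta\leq\ell/(8\|e\|)\leq r_0/8$. Hence

$$z=\tfrac12(x+y)+\beta e$$

lies in $r_0K$, at distance at least $\ell/4$ from both $x$ and $y$.

Suppose that $\langle x^*,y-x\rangle$ and $\langle y^*,x-y\rangle$ both exceed $-2\beta$, where $x^*\in F_0(x)$ and $y^*\in F_0(y)$. Then $\langle x^*,z-x\rangle>0$ and $\langle y^*,z-y\rangle>0$. For $z^*\in F_0(z)$ this yields

$$2\beta=\langle z^*,z-x\rangle+\langle z^*,z-y\rangle\geq2\psi_1(\ell/4)=4\beta,$$

which is absurd. Thus $F(x)=F_0(r_1x)$ satisfies (6) with the modulus $r_1^{-1}\psi_1(r_1s/4)$. □

From here to the end of Section 5, the objects $K,e,M,F,\psi$ are those of Proposition 3.1. By (6),

$$\langle x^*,y-x\rangle\geq0\implies\langle y^*,y-x\rangle\geq\psi(\|x-y\|).\tag{7}$$

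We put

$$\underline F(x,v)=\min_{x^*\in F(x)}\langle x^*,v\rangle,\qquad\overline F(x,v)=\max_{x^*\in F(x)}\langle x^*,v\rangle .$$

Since $F$ is bounded and has closed graph, $\underline F$ is lower semicontinuous and $\overline F$ is upper semicontinuous on $K\times X$.

**Lemma 3.2.** *We have $\psi(s)=O(s^2)$ as $s\to0$.*

*Proof.* By ($\mathbb H_0$) there is $u\in\frac1{2M}K$ with $b=d(u,\mathbb Re)>0$. Given $n\geq1$, start from $z_0=0$ and define recursively

$$z_i^*\in F(z_i),\qquad p_i=\langle z_i^*,u\rangle,\qquad z_{i+1}=z_i+\frac{u-p_ie}{n}.$$

As $|p_i|\leq1/2$, the points $z_0,\dots,z_n$ lie in $K$. We have $\langle z_i^*,z_{i+1}-z_i\rangle=0$, so (7) gives $(p_{i+1}-p_i)/n\geq\psi(b/n)$. Summing over $i<n$, we obtain $\psi(b/n)\leq n^{-2}$. The claim follows because $\psi$ is nondecreasing. □

**Remark 3.3.** In particular, ($\mathbb H_0$)–($\mathbb H_2$) exclude the linear moduli of the strongly quasimonotone-like operators of [1, Definition 3.7]. On a segment the situation is different. The operator $T\equiv1$ on $[0,1]$ satisfies (1) with $\psi(s)=s$, while (4) shows that (3) is impossible for this modulus. The last condition in ($\mathbb H_0$) is therefore needed.

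The following lemma is a form of the single-directional property of quasimonotone operators; compare [2].

**Lemma 3.4.** *Let $V$ be a finite-dimensional subspace containing $e$. For almost every $x\in K\cap V$, all elements of $F(x)$ have the same restriction to $V$.*

*Proof.* For $v\in V$, let $E_v=\{x\in K\cap V:\underline F(x,v)<0<\overline F(x,v)\}$. This Borel set meets each line parallel to $v$ in at most one point, by (7). Hence it is Lebesgue null. Suppose that two elements of $F(x)$ differ on $V$. Since both equal $1$ at $e$, they have strictly opposite signs at some $v\in V$, and $v$ can be taken in a fixed countable dense subset of $V$. Then $x\in E_v$. □

We close this section with an estimate for monotone multiples of $F$.

**Lemma 3.5.** *Let $\Pi=\{p+\frac12(\alpha h_1+\beta h_2):|\alpha|,|\beta|\leq1\}$ be a parallelogram contained in $K$. Assume that $\|\alpha h_1+\beta h_2\|\geq\ell>0$ whenever $\max\{|\alpha|,|\beta|\}=1$. Let $N:\Pi\to X^*$ be monotone, with $N(x)\in[1,\infty)\,F(x)$ for every $x$. Then the sum $\Phi$ of $g_N$ over the four sides of $\Pi$ satisfies $\Phi\geq\psi(\ell/4)$.*

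*Proof.* Let $z_1,\dots,z_4$ be the vertices. As $z_i-p=\frac12(\pm h_1\pm h_2)$, we have

$$\sum_ig_N(z_i,p)=\sum_i\langle N(z_i),z_i-p\rangle=\tfrac12\Phi .$$

There is a boundary point $b$ of $\Pi$ with $\langle N(p),b-p\rangle=0$. We may suppose that $b=\gamma z_1+(1-\gamma)z_2$, where $[z_1,z_2]$ is a side and $\gamma\in[0,1]$. Put $z=\frac12p+\frac\gamma2z_1+\frac{1-\gamma}2z_2$. By (5) and monotonicity,

$$\tfrac12g_N(p,z)\leq\tfrac14\big(g_N(p,z_1)+g_N(p,z_2)\big)+\tfrac1{16}g_N(z_1,z_2)\leq\tfrac12\Phi .$$

On the other hand, $\langle N(p),z-p\rangle=0$ and $\|z-p\|\geq\ell/4$. So (7) gives $g_N(p,z)=\langle N(z),z-p\rangle\geq\psi(\ell/4)$. □

## 4. Networks and the dual problem

**Definition 4.1.** A *network* on $K$ is a finitely supported function $\pi:K\times K\to[0,\infty)$ with $\pi(x,y)=\pi(y,x)$. We also regard $\pi$ as a measure on ordered pairs, called edges. Its *imbalance* is

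$$\Delta(\pi)=\sum_x\Big\|\sum_y\pi(x,y)(y-x)\Big\| .$$

We call $\pi$ an *$\varepsilon$-network* if $\pi\{(x,y):\|x-y\|\geq\varepsilon\}=1$.

By symmetry, every bounded map $S$ satisfies

$$\sum_{x,y}\pi(x,y)\,g_S(x,y)=-2\sum_x\Big\langle S(x),\sum_y\pi(x,y)(y-x)\Big\rangle\leq2\,\Delta(\pi)\sup\|S\| .\tag{8}$$

**Lemma 4.2.** *Let $\varepsilon,\delta>0$. Then **either** there is a monotone map $S:K\to B_{X^*}$ with $g_S(x,y)\geq\delta$ whenever $\|x-y\|\geq\varepsilon$, **or** there is an $\varepsilon$-network $\pi$ with $2\Delta(\pi)<\delta$.*

*Proof.* Put $m(x,y)=\delta$ if $\|x-y\|\geq\varepsilon$, and $m(x,y)=0$ otherwise. Suppose that no $S:K\to B_{X^*}$ satisfies $g_S\geq m$. The product $(B_{X^*})^K$ is compact for the weak-* topologies, so the same is true on some finite set $E\subset K$. Thus

$$\max_{S\in(B_{X^*})^E}\ \min_\pi\ \sum_{x,y}\pi(x,y)\big(g_S(x,y)-m(x,y)\big)<0,$$

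where $\pi$ runs over the networks of total mass one on $E$. By the minimax theorem, a single $\pi$ makes the sum negative for all $S$. By the equality in (8), the maximum of $\sum\pi g_S$ over $S$ is $2\Delta(\pi)$. Hence $2\Delta(\pi)<\delta\,\pi\{\|x-y\|\geq\varepsilon\}$, and it suffices to rescale $\pi$. □

If no constant $c$ allows (3) for all $\varepsilon$, then Lemma 4.2, applied with $c=1/n$, leads to the following condition:

(N) for every $n\geq1$ there are $\varepsilon_n\in\,]0,2]$ and an $\varepsilon_n$-network $\pi_n$ on $K$ with $\Delta(\pi_n)\leq\frac1n\psi(\varepsilon_n/n)$.

Our aim is to show that (N) is impossible. Under (N), Lemma 3.2 gives $\Delta(\pi_n)/\varepsilon_n^2\to0$. For $\xi\in B_{X^*}$, apply (8) to $S(x)=\langle\xi,x\rangle\xi$. Chebyshev's inequality then yields

$$\sup_{\xi\in B_{X^*}}\pi_n\big\{(x,y):|\langle\xi,y-x\rangle|\geq\varepsilon_n/4\big\}\leq\frac{32\,\Delta(\pi_n)}{\varepsilon_n^2}\longrightarrow0.\tag{9}$$

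For $n\geq8$, let $\nu_n$ be the image of $\pi_n$ under multiplication by $4/n$. It is a network on $\frac4nK\subset\frac12K$.

**Lemma 4.3.** *Assume* (N). *For a finite-dimensional subspace $V$, put*

$$\Theta_n(V)=\sum_{y,y'}\nu_n(y,y')\,\psi\big(d(y'-y,V)\big).$$

*Then $\Theta_n(V)>0$ for large $n$, and $\Delta(\nu_n)/\Theta_n(V)\to0$.*

*Proof.* Choose finitely many $\xi_i\in B_{X^*}$ with $\max_i|\langle\xi_i,v\rangle|\geq\frac34\|v\|$ on $V$. If $\|h\|\geq\varepsilon_n$ and $d(h,V)<\varepsilon_n/4$, then for some $i$

$$|\langle\xi_i,h\rangle|\geq\tfrac9{16}\varepsilon_n-\tfrac14\varepsilon_n\geq\tfrac14\varepsilon_n .$$

By (9), the edges $(x,y)$ with $d(y-x,V)\geq\varepsilon_n/4$ therefore have $\pi_n$-mass at least $1/2$ for large $n$. Hence $\Theta_n(V)\geq\frac12\psi(\varepsilon_n/n)$, while $\Delta(\nu_n)\leq\Delta(\pi_n)\leq\frac1n\psi(\varepsilon_n/n)$. □

## 5. Cycles and integrating factors

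Throughout this section we assume (N), and we put $r=1/(16M)$.

### 5.1. Existence of a cycle

Write $x\ll y$ if $\underline F(x,y-x)>0$. This relation is open in $K\times K$. Clearly $-e/8\ll e/8$. We show that one can also return from $e/8$ to $-e/8$.

**Proposition 5.1.** *There are points $w_0,\dots,w_m\in\frac12K$ such that*

$$e/8=w_0\ll w_1\ll\dots\ll w_m=-e/8 .$$

*Proof.* Let $R$ be the set of points reached from $e/8$ by one or more $\ll$-steps inside $\frac12K$. It is open in $\frac12K$. We first observe that

$$x\in R,\quad y\in\tfrac12K\setminus R,\quad x^*\in F(x)\implies\langle x^*,y-x\rangle\leq0.\tag{10}$$

Otherwise (7) gives $x'\ll y$ for every $x'\in\,]x,y[$. Such an $x'$ belongs to $R$ when it is close to $x$, and then $y\in R$.

Suppose that $-e/8\notin R$. Let $x\in rK$ and $|s|\leq1/4$, so that $x+se\in\frac12K$. Since $M\|x\|\leq1/16$, we have $e/8\ll x+se$ for $s>3/16$, and $x+se\ll-e/8$ for $s<-3/16$. Consequently

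$$s(x)=\inf\{s\in[-\tfrac14,\tfrac14]:x+se\in R\}$$

lies in $[-3/16,3/16]$. The point $\hat x=x+s(x)e$ is thus a limit of points of $R$, and also of points of $\frac12K\setminus R$.

Take points of $R$ converging to $\hat x$, choose an element of $F$ at each of them, and let $S(x)\in F(\hat x)$ be a weak-* cluster point. By (10), $\langle S(x),\hat y-\hat x\rangle\leq0$ for all $x,y\in rK$. Combining this with both parts of (6), we get

$$g_S(x,y)=-\langle S(x),\hat y-\hat x\rangle-\langle S(y),\hat x-\hat y\rangle\geq\psi(\|\hat x-\hat y\|)\geq\psi\big(d(x-y,\mathbb Re)\big).$$

For large $n$ the network $\nu_n$ lives on $rK$, and (8) gives $\Theta_n(\mathbb Re)\leq2M\Delta(\nu_n)$. This contradicts Lemma 4.3. □

We fix these points once and for all. We also fix $\kappa_0\in\,]0,1/32[$ with $\kappa_0<\underline F(w_i,w_{i+1}-w_i)$ for all $i<m$, and set

$$\Lambda=(2M/\kappa_0)^{m+2}.$$

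### 5.2. A comparison of measures

Let $X_0$ be the closed linear span of the $w_i$ and of the vertices of all the networks $\pi_n$. It is separable and contains $e$. Apply Theorem 2.1 to the restrictions to $X_0$ of the functionals in $F(x)$. We obtain a selection $t$ of $F$ on $K\cap X_0$ such that $\langle t(\cdot),h\rangle$ is Borel for every $h\in X_0$.

Call a subspace $V$ *admissible* if it is spanned by finitely many points of $K\cap X_0$, among them $w_0,\dots,w_m$. Fix such a subspace. Let $O$ and $O_1$ be the interiors in $V$ of $V\cap\frac12K$ and $V\cap rK$ respectively. They are nonempty, hence dense in these convex sets. Below, $B(x,\delta)$ denotes an open ball of $V$.

For $z\in O$ and an edge $(y,y')$ of $\nu_n$, define

$$p_n(z,y,y')=\langle t(z+y),y'-y\rangle+\psi\big(d(y'-y,V)\big).$$

Let $\mu_n$ be the measure on $O$ whose density with respect to Lebesgue measure is the bounded Borel function

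$$z\longmapsto\sum_{y,y'}\nu_n(y,y')\,\big(p_n(z,y,y')_+\big)^2 .$$

**Lemma 5.2.** *Let $x,x'\in O$ and $v=x'-x$. Assume that $0<k_0<\underline F(x,v)$ and $k_1>\overline F(x',v)$. Then there is $\delta_0>0$ such that, whenever $0<\delta'<\delta\leq\delta_0$,*

$$k_1^{-2}\mu_n\big(B(x',\delta')\big)<k_0^{-2}\mu_n\big(B(x,\delta)\big)\quad\text{for all large }n.\tag{11}$$

*Proof.* Choose $\delta_0\leq1$ so small that the following hold:

- the $2\delta_0$-neighborhood of $[x,x']$ in $V$ is contained in $O$;
- $\underline F(\cdot,v)>k_0$ at the points of $K$ within distance $3\delta_0$ of $x$;
- $\overline F(\cdot,v)<k_1$ at the points of $K$ within distance $3\delta_0$ of $x'$.

Take $n$ with $4/n\leq\delta_0$. For a vertex $y$ of $\nu_n$, write $k(z,y)=\langle t(z+y),v\rangle$, and note that $\|v\|\leq1$. For $z\in B(x,\delta_0)$ and $0\leq s\leq1+\delta_0$ we have

$$\kappa\leq k(z+sv,y)\leq M,\qquad\text{where }\kappa=\min\{k_0,\tfrac12\psi(\delta_0\|v\|)\}>0.$$

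Indeed, the lower bound holds for $s\leq\delta_0$ by the choice of $\delta_0$. For $s>\delta_0$ it follows from (7), applied to $z+y$ and $z+y+sv$.

On the tube formed by these points $z+sv$, put $q_n(\cdot,y,y')=p_n(\cdot,y,y')/k(\cdot,y)$. Then

$$|q_n|\leq\eta_n:=\kappa^{-1}\big(8M/n+\psi(8/n)\big),$$

and $\eta_n\to0$ by Lemma 3.2. We take $n$ so large that $\eta_n\leq(\delta-\delta')/2$.

Fix $z\in B(x,\delta_0)$ and an edge $(y,y')$, and let

$$P(s)=q_n(z+sv,y,y'),\qquad Q(s)=q_n(z+sv,y',y).$$

Consider the points $a=z+sv+y$ and $a'=z+s'v+y'$, and put $\theta=\psi(d(y'-y,V))$. The inequality $s-s'<P(s)$ means $\langle t(a),a'-a\rangle>-\theta$. The inequality $s'-s<Q(s')$ means $\langle t(a'),a-a'\rangle>-\theta$. Since $\theta\leq\psi(\|a-a'\|)$, (6) prevents both from holding. So Lemma 2.4 applies.

Multiply its conclusion by $\nu_n(y,y')$, sum over the edges and use the symmetry of $\nu_n$. With

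$$\mathcal A_n(z)=\sum_{y,y'}\nu_n(y,y')\int_0^{\eta_n}\big(q_n(z+uv,y,y')-u\big)_+\,du,$$

we obtain

$$\mathcal A_n(z)-\mathcal A_n(z+v)\geq\int_0^1\sum_{y,y'}\nu_n(y,y')\,q_n(z+sv,y,y')\,ds\geq\frac{\Theta_n(V)}M-\frac M\kappa\,\Delta(\nu_n).\tag{12}$$

For the last inequality we sum first over $y'$, which is possible because neither $t(z+sv+y)$ nor $k(z+sv,y)$ depends on $y'$. By Lemma 4.3, the right-hand side of (12) is positive for large $n$.

Now integrate over $z\in B'=B(x,(\delta+\delta')/2)$. For $0\leq u\leq\eta_n$ we have $B'+uv\subset B(x,\delta)$ and $B'+v+uv\supset B(x',\delta')$. Moreover $\int_0^{\eta_n}(q-u)_+\,du=\frac12(q_+)^2$ when $q\leq\eta_n$. By Fubini's theorem and the choice of $\delta_0$,

$$\frac{\mu_n(B(x',\delta'))}{2k_1^2}\leq\int_{B'}\mathcal A_n(z+v)\,dz<\int_{B'}\mathcal A_n(z)\,dz\leq\frac{\mu_n(B(x,\delta))}{2k_0^2}.\qquad\square$$

### 5.3. The integrating factor

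**Proposition 5.3.** *For every admissible $V$ there is a monotone map $N:V\cap rK\to X^*$ such that $N(x)\in[1,\Lambda]\,F(x)$ for all $x$. The constant $\Lambda$ does not depend on $V$.*

*Proof.* *First step: comparison of arbitrary points.* Choose $w_i'\in O$ so close to $w_i$ that $M\|w_i'-w_i\|\leq1/32$ for all $i$, and $\underline F(w_i',w_{i+1}'-w_i')>\kappa_0$ for $i<m$. For any $x,x'\in O_1$ we also have

$$\underline F(x,w_0'-x)\geq\tfrac1{32},\qquad\underline F(w_m',x'-w_m')\geq\tfrac1{32}.$$

Apply Lemma 5.2, with $k_0=\kappa_0$, $k_1=2M$ and strictly decreasing radii, to the $m+2$ steps of the path $x,w_0',\dots,w_m',x'$. It gives a number $\delta_0(x,x')>0$ such that, for $0<\delta'<\delta\leq\delta_0(x,x')$,

$$\mu_n\big(B(x',\delta')\big)<\Lambda^2\mu_n\big(B(x,\delta)\big)\quad\text{for all large }n.\tag{13}$$

*Second step: passage to the limit.* Fix a closed ball $B_0\subset O_1$ of positive radius. The inequality in (13) is strict, so $\mu_n(B_0)>0$ for large $n$. By (13) again, the measures $\mu_n/\mu_n(B_0)$ are uniformly bounded on each compact subset of $O_1$. A subsequence therefore converges vaguely to a Radon measure $\mu$ on $O_1$, and $\mu(B_0)\geq1$.

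Under vague convergence, the mass of open sets is lower semicontinuous and that of compact sets is upper semicontinuous. Use (13) with two radii smaller than $\delta$, and let both increase to $\delta$. For all $x,x'\in O_1$ and all sufficiently small $\delta$, this gives

$$\mu\big(B(x',\delta)\big)\leq\Lambda^2\mu\big(B(x,\delta)\big).\tag{14}$$

In the same way, if $x,x'\in O_1$ and $k_0,k_1$ satisfy the assumptions of Lemma 5.2, then for small $\delta$

$$k_1^{-2}\mu\big(B(x',\delta)\big)\leq k_0^{-2}\mu\big(B(x,\delta)\big).\tag{15}$$

Let $G$ be the set of $x\in O_1$ at which the conclusion of Lemma 3.4 holds and the limit

$$\rho(x)=\lim_{\delta\to0}\frac{\mu(B(x,\delta))}{|B(x,\delta)|}$$

exists and is finite. By Lebesgue's differentiation theorem, $G$ has full measure in $O_1$.

If $\rho$ vanished at a point of $G$, then by (14) this limit would be zero at every point of $O_1$. Vitali's covering lemma would then give $\mu(B_0)=0$, which is false. Hence $\rho>0$ on $G$, and (14) gives $\sup_G\rho\leq\Lambda^2\inf_G\rho$. The function

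$$\lambda(x)=\Big(\frac{\sup_G\rho}{\rho(x)}\Big)^{1/2},\qquad x\in G,$$

thus takes its values in $[1,\Lambda]$.

*Third step: monotonicity.* Put $N=\lambda t$ on $G$. Let $x,x'\in G$ and $v=x'-x$. Suppose first that $\langle t(x),v\rangle>0$. Then $\langle t(x'),v\rangle>0$ by (7). By the definition of $G$, we may let $k_0\uparrow\langle t(x),v\rangle$ and $k_1\downarrow\langle t(x'),v\rangle$ after passing to densities in (15). Hence

$$\frac{\rho(x')}{\langle t(x'),v\rangle^2}\leq\frac{\rho(x)}{\langle t(x),v\rangle^2},$$

which says that $\langle N(x),v\rangle\leq\langle N(x'),v\rangle$. If $\langle t(x'),v\rangle<0$, we exchange the roles of $x$ and $x'$. In the remaining case, $\langle N(x),v\rangle\leq0\leq\langle N(x'),v\rangle$. So $N$ is monotone on $G$.

Finally, $G$ is dense in $V\cap rK$. At every other point $x$ of this set, let $N(x)$ be a weak-* cluster point of $N(x_i)$ for some sequence $x_i\to x$ in $G$. Monotonicity is preserved, and $N(x)\in[1,\Lambda]F(x)$ because $F$ has closed graph. □

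## 6. Existence Theorems for monotone operators

**Theorem 6.1.** *Let $X$ be a Banach space and assume $(\mathbb H_i)$, $i\in\{0,1,2\}$. Then there is $c>0$ with the following property. For every $\varepsilon>0$ there is a monotone map $S_\varepsilon:K\to B_{X^*}$ such that*

$$\langle S_\varepsilon(x)-S_\varepsilon(y),x-y\rangle\geq c\,\psi(c\varepsilon)\qquad\text{whenever }x,y\in K,\ \|x-y\|\geq\varepsilon .$$

*Proof.* We pass to the normal form of Proposition 3.1 and suppose that the conclusion fails. Then (N) holds, and the results of Section 5 are available. Put $a=r/2=1/(32M)$. Fix an integer $j>\max\{8/a,\Lambda\}$ so large that the supremum in (9) is at most $1/4$ for $n=j$. Write $\pi=\pi_j$ and $\varepsilon=\varepsilon_j$.

Let $V$ be spanned by the $w_i$ and the vertices of $\pi$, and let $N$ be given by Proposition 5.3. For each vertex $u$ of $\pi$, (8) yields

$$\sum_{x,y}\pi(x,y)\,g_N\big(a(x+u),a(y+u)\big)\leq2a\Lambda M\Delta(\pi)=\tfrac1{16}\Lambda\,\Delta(\pi).\tag{16}$$

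All terms of this sum are nonnegative.

The restriction of $\pi$ to the edges of length at least $\varepsilon$ is a probability measure. Draw two independent edges $(x_1,y_1)$ and $(x_2,y_2)$ from it. Let $\Phi$ be the sum of $g_N$ over the four sides of the parallelogram

$$a\big([x_1,y_1]+[x_2,y_2]\big)\subset V\cap rK .$$

Applying (16) to each side, with the other edge fixed, we obtain

$$\mathbb E\,\Phi\leq\tfrac14\Lambda\,\Delta(\pi)\leq\frac\Lambda{4j}\,\psi(\varepsilon/j)\leq\tfrac14\psi(a\varepsilon/8).\tag{17}$$

Now put $h_i=y_i-x_i$, and choose $\xi_i\in B_{X^*}$, depending only on $h_i$, with $\langle\xi_i,h_i\rangle=\|h_i\|\geq\varepsilon$. By independence and the choice of $j$, with probability at least $1/2$ we have both

$$|\langle\xi_1,h_2\rangle|<\varepsilon/4\quad\text{and}\quad|\langle\xi_2,h_1\rangle|<\varepsilon/4 .$$

On this event, $\|\alpha h_1+\beta h_2\|\geq\varepsilon/2$ whenever $\max\{|\alpha|,|\beta|\}=1$. Lemma 3.5 then gives $\Phi\geq\psi(a\varepsilon/8)$. Since $\Phi\geq0$ always, $\mathbb E\,\Phi\geq\frac12\psi(a\varepsilon/8)>0$. This contradicts (17). □

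**Corollary 6.2.** *Assume $(\mathbb H_i)$, $i\in\{0,1,2\}$, and let $D$ be the diameter of $K$.*

(i) *There are $c>0$ and a bounded map $S:K\to X^*$ such that*

$$g_S(x,y)\geq\frac{\psi(c\|x-y\|)}{\big(\log_2(2D/\|x-y\|)\big)^2}\qquad\text{for all }x\neq y\text{ in }K .$$

(ii) *If $\psi(s)=\alpha s^2$, there is a bounded map $S:K\to X^*$ with $g_S(x,y)\geq\|x-y\|^2$ for all $x,y\in K$.*

*Proof.* (i) Let $S=\sum_{k\geq1}k^{-2}S_{D2^{-k}}$. If $s=\|x-y\|$ lies in $]D2^{-k},D2^{1-k}]$, then $k\leq\log_2(2D/s)$ and $g_S(x,y)\geq k^{-2}c\,\psi(cs/2)$. It remains to rescale $S$ and rename $c$.

(ii) Let $s=\|x-y\|\geq\varepsilon$ and $k=\lfloor s/\varepsilon\rfloor$. By (4),

$$g_{S_\varepsilon}(x,y)\geq k^2\alpha c^3\varepsilon^2\geq\tfrac14\alpha c^3s^2 .$$

Take a cluster point of $(S_\varepsilon)$ in $(B_{X^*})^K$ as $\varepsilon\to0$, and rescale it. □

We can now describe the sets which carry such operators, by a condition in which no operator appears.

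**Theorem 6.3.** *Let $K$ satisfy $(\mathbb H_0)$. The following assertions are equivalent:*

(a) *$K$ carries an operator satisfying $(\mathbb H_1)$ and $(\mathbb H_2)$ for some modulus;*

(b) *$K$ carries a bounded uniformly monotone map;*

(c) *for every $\varepsilon>0$, the imbalances of the $\varepsilon$-networks on $K$ are bounded away from zero.*

*The following assertions are also equivalent:*

(a′) *$K$ carries an operator satisfying $(\mathbb H_1)$ and $(\mathbb H_2)$ for a quadratic modulus;*

(b′) *$K$ carries a bounded strongly monotone map;*

(c′) *for some $C>0$, every network $\pi$ on $K$ satisfies $\sum\pi(x,y)\|x-y\|^2\leq C\Delta(\pi)$.*

*Proof.* Corollary 6.2 gives (a) ⇒ (b) and (a′) ⇒ (b′).

Conversely, (2) implies (1). It also implies ($\mathbb H_2$): for $x\neq y$, the function $s\mapsto\langle S(x+s(y-x)),y-x\rangle$ is strictly increasing, so it is nonzero at some $s\in\,]0,1[$.

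The implications (b) ⇒ (c) and (b′) ⇒ (c′) follow from (8). For their converses, Lemma 4.2 provides a monotone map at each scale $\varepsilon$, with some $\delta>0$ under (c) and with $\delta=2\varepsilon^2/C$ under (c′). These maps are assembled as in the proof of Corollary 6.2. □

In the quadratic case, a local operator even yields a global one.

**Corollary 6.4.** *For a Banach space $X$ of dimension at least two, the following assertions are equivalent:*

(i) *some nonempty open convex subset of $X$ carries a strongly quasimonotone operator which has nonempty values and is not identically zero;*

(ii) *there are $A:X\to X^*$ and $C>0$ such that $g_A(x,y)\geq\|x-y\|^2$ and $\|A(x)\|\leq C\|x\|$ for all $x,y\in X$.*

*Proof.* Only (i) ⇒ (ii) needs an argument. Apply Corollary 6.2 to a closed ball centered at a point where the operator has a nonzero element. After rescaling, we get $S:5B_X\to LB_{X^*}$, for some $L>0$, with $g_S(x,y)\geq\|x-y\|^2$.

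Choose $J(x)\in B_{X^*}$ with $\langle J(x),x\rangle=\|x\|$. Put $\zeta(x)=\min\{(\|x\|-1)_+,3\}$ and $\chi=\min\{\zeta,3-\zeta\}$. Define

$$A_0=\chi^2S+2L^2\zeta J,$$

where the first term is taken to be $0$ outside $5B_X$. For all $x,y\in X$,

$$g_{\zeta J}(x,y)\geq\big(\zeta(x)-\zeta(y)\big)\big(\|x\|-\|y\|\big)\geq\big(\chi(x)-\chi(y)\big)^2 .$$

Let $x,y\in5B_X$, with $\alpha=\chi(x)\geq\beta=\chi(y)$ and $s=\|x-y\|$. Then

$$g_{\chi^2S}(x,y)\geq\alpha^2s^2-(\alpha^2-\beta^2)Ls\geq\tfrac12\alpha^2s^2-2L^2(\alpha-\beta)^2 .$$

So $A_0$ is monotone on $5B_X$ and outside $4B_X$, hence on $X$ by (4). It is bounded, it vanishes on $B_X$, and $g_{A_0}(x,y)\geq s^2/8$ when both norms lie in $]3/2,7/2[$.

Set $A(x)=8\sum_{k\in\mathbb Z}2^kA_0(2^{-k}x)$. Only the terms with $2^k<\|x\|$ are nonzero, so $\|A(x)\|\leq C\|x\|$. The map $A$ is monotone, and it satisfies the required inequality near every nonzero point. Thus, for any $x$ and $h\neq0$, the function $s\mapsto\langle A(x+sh),h\rangle-s\|h\|^2$ is locally nondecreasing except possibly at one point, where it has no downward jump. It is therefore nondecreasing, which proves (ii). □

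## 7. Set-valued variational inequalities and equilibrium bifunctions

By Theorem 6.1 and (8), assumptions ($\mathbb H_0$)–($\mathbb H_2$) imply

$$c\,\psi(c\varepsilon)\leq2\Delta(\pi)\quad\text{for every }\varepsilon\text{-network }\pi\text{ on }K.\tag{18}$$

We apply this inequality to two families of networks.

**Proposition 7.1.** *Let $K$ satisfy $(\mathbb H_0)$. Assume that for some $\sigma>0$ and every $n$ there are $x_1,\dots,x_n\in K$ with $\|\sum a_ix_i\|\geq\sigma\sum|a_i|$ for all real $a_i$. Then no operator on $K$ satisfies $(\mathbb H_1)$ and $(\mathbb H_2)$, whatever the modulus.*

*Proof.* Fix an integer $L\geq4$ and let $n=2+4+\dots+2^L$. Let $U$ be the finite set of vectors in $\mathbb R^n$ which have, for each $l=1,\dots,L$, exactly $2^l$ coordinates equal to $2^{-l}/L$. We call these coordinates level $l$. Each level has mass $1/L$.

Define a random move on $U$ as follows. Choose a parity uniformly at random. For each $l<L$ of that parity, select at random half of the coordinates of level $l+1$, and exchange their values with those of level $l$. Each move is undone by a move of the same probability, so the transition matrix is symmetric.

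Each exchange contributes $1/L$ to the $\ell_1$-length of the move, and there are at least $(L-2)/2$ exchanges. Hence every move has length at least $1/4$.

On average, a coordinate of level $l$ with $1<l<L$ is multiplied by $\frac12\cdot\frac12+\frac12\cdot\frac32=1$. For the levels $1$ and $L$, the mean factors are $3/4$ and $5/4$. The mean displacement therefore has $\ell_1$-norm $1/(2L)$.

Divide the transition matrix by $|U|$ and transport it to $K$ by $u\mapsto\sum u_ix_i$. We obtain a $(\sigma/4)$-network with imbalance at most $\sup_{x\in K}\|x\|/(2L)$. This contradicts (18) for large $L$. □

**Theorem 7.2.** *Let $X$ be a weakly sequentially complete Banach space, for example an $L^1$ space. Let $K\subset X$ be bounded, closed and convex, and let $T$ satisfy $(\mathbb H_1)$ and $(\mathbb H_2)$ for some modulus. Then $K$ is weakly compact. If in addition $T$ is upper sign-continuous with convex weak-\* compact values, then $VI(T,K)$ has a solution.*

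*Proof.* If $K$ lies in a line, it is compact. Otherwise Proposition 7.1 and Theorem 2.2 show that every sequence in $K$ has a weakly Cauchy subsequence. This subsequence converges weakly, and its limit lies in $K$. By the Eberlein–Šmulian theorem, $K$ is weakly compact. Theorem 2.3 completes the proof. □

**Corollary 7.3.** *Let $1\leq p\leq\infty$ and $q>0$. The closed unit ball of an infinite-dimensional space $L^p$ carries an operator satisfying $(\mathbb H_1)$ and $(\mathbb H_2)$ with $\psi(s)=\alpha s^q$, for some $\alpha>0$, if and only if $1<p<\infty$ and $q\geq\max\{2,p\}$.*

*Proof.* Proposition 7.1 excludes $p=1$ and $p=\infty$, since both spaces contain every $\ell_1^n$ isometrically. Lemma 3.2 gives $q\geq2$.

Let $1<p<\infty$, and take $n$ disjointly supported functions $f_i$ of norm $n^{-1/p}$. Consider the points $\sum\pm f_i$, with the uniform probability on the ordered pairs which differ in exactly one sign. This is a $2n^{-1/p}$-network with imbalance $2/n$. So (18) gives $q\geq p$.

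Conversely, it is classical that $u\mapsto|u|^{p-2}u$ satisfies (2) on the unit ball with a modulus $\alpha s^{\max\{2,p\}}$. □

Finally, we turn to the φ-strongly quasimonotone bifunctions of [1, Definition 3.1].

**Corollary 7.4.** *Let $K$ satisfy $(\mathbb H_0)$ and let $f:K\times K\to\mathbb R$. Assume that:*

(i) *for each $x\in K$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and Lipschitz, with a constant which may depend on $x$;*

(ii) *$f(x,y)>0$ implies $f(y,x)\leq-\psi(\|x-y\|)$;*

(iii) *$f$ takes at least one positive value.*

*Then the conclusions of Theorem 6.1 and Corollary 6.2 hold. If $X$ is weakly sequentially complete, then $K$ is weakly compact.*

*Proof.* Put $T(x)=\{x^*\in X^*:\langle x^*,y-x\rangle\leq f(x,y)\ \ \forall y\in K\}$. This set is nonempty, because $f(x,\cdot)$ has a convex Lipschitz extension to $X$. By (ii), $T$ satisfies (1).

Let $f(x,y)>0$. By continuity, $f(x,z)>0$ for some $z\in\,]x,y[$. For $z^*\in T(z)$ we get $\langle z^*,x-z\rangle\leq f(z,x)<0$, and hence $\langle z^*,y-z\rangle>0$. So ($\mathbb H_2$) holds, and the previous results apply to $T$. □

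## 8. Conclusion

On bounded closed convex sets of dimension at least two, non-vacuous strongly quasimonotone operators exist exactly where strongly monotone ones do. The same holds for the uniform notions. In both cases the admissible sets are described by an inequality for finite networks. One consequence is that these classes of sets are stable under finite products, although the product of two quasimonotone operators need not be quasimonotone.

Two points remain open. First, Theorem 6.1 preserves the modulus at each scale, but for non-quadratic moduli we do not know whether the logarithm in Corollary 6.2 (i) can be removed. Second, the proof is by contradiction and gives no estimate of the constant $c$.
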